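# A SECOND-MOMENT PROOF OF THE SURVIVAL RATE FOR COUPLED MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much must one know about transition counts to predict how long two independently trained Markov chains agree? A recent theorem gives the decay rate of their survival probability under maximal coupling, in a Poisson model with $V$ states and $n\gg V^{3/2}\sqrt{\log V}$ observations. Its proof bounds every moment of the counts in order to control every row of a random kernel. Here we show that two moments suffice. The mean square of each coefficient of the characteristic polynomial can be computed as if the kernel were Gaussian, where it reduces to counting terms. Markov's inequality and a change of sign then locate the spectral radius. This short argument proves the full theorem, gives an explicit bound at finite $V$, and extends the result to all $n\gg V^{3/2}$.

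## 1 INTRODUCTION

When do two generative models trained on different data produce the same text? Kadkhodaie et al. (2024) used agreement between independently trained diffusion models as a test of generalisation. Anonymous (2026) adapted this test to autoregressive models through the *survival probability*: the chance that two maximally coupled models still agree after $t$ tokens. Their main theorem, Theorem 4.1, identifies the decay rate of this probability in a Poisson surrogate for two Markov chains fitted to a homogeneous teacher.

The decay rate is the logarithm of the spectral radius of a random non-negative matrix. The original proof, which is the only one we know of, traps this radius between the smallest and largest row sums. All $V$ rows must then concentrate at once. This calls for exponential tail bounds, and most of the work goes into verifying Bernstein's moment condition for the minimum of two Poisson variables. The union bound costs a factor $\sqrt{\log V}$ in the sample size, and the moment estimates assume that $n/V^2$ stays bounded.

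Here we work with the characteristic polynomial instead. No monomial of a determinant uses an entry twice, so moments beyond the second never arise. This note contains:

- **A short proof of the survival-rate theorem**, which needs neither the logarithmic factor nor an upper bound on $n/V^2$. See section 2 for the statement and section A for the complete proof.
- **A shorter derivation of the bound for general teachers**, the intermediate result of the original proof, see section B. Our proof of the main theorem does not use it.

### Further related work

**Spectral radii through characteristic polynomials** The idea of locating extreme eigenvalues through $\det(\mathrm{Id}-zB)$, using orthogonality of its monomials, is taken from Bordenave et al. (2022), who build on Basak & Zeitouni (2020). The closest work to ours is Coste (2023). It treats Bernoulli$(d/V)$ entries, bounds the second moments of the same coefficients, and recovers the result of Bordenave et al. (2023) that the leading eigenvalue tends to $d$ for fixed $d>1$. Finite-rank deformations of sparse matrices are studied by Han (2024) and Hachem et al. (2026). The proofs of Bordenave et al. (2022), Coste and Han identify a limiting random analytic function through limit theorems for traces, a step we do not need. Mohanty & Rajaraman (2025) also use only a second moment, and obtain upper bounds up to constants for centred matrices.

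**Random determinants and non-central matrices** The outlier created by a non-zero mean is classical when the law of the entries is fixed (Silverstein, 1994; Tao, 2013). So is the fact that two moments of the entries determine the mean square of a determinant (Fortet, 1951). Rotating a rank-one perturbation of a Gaussian matrix into a single entry is also standard, see e.g. Dubach et al. (2026). Our contribution is to combine these last two observations with the inequality $\min\{X,Y\}^2\le XY$, which treats sparse and dense counts in one stroke.

## 2 Convergence of Markov chains from two moments

**The Poisson surrogate** We recall the model of Anonymous (2026, sec. 4.1). Two chains on $V$ states are each fitted to $n$ transitions of the teacher $P^\star_{ij}=1/V$. Their transition counts are modelled by independent variables $X_{ij},Y_{ij}\sim\mathrm{Pois}(\lambda)$, with $\lambda:=n/V^2$. For an initial distribution $\nu_0$, the coupling kernel and the survival probability are

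$$(K_0)_{ij}:=\frac{\min\{X_{ij},Y_{ij}\}}{\lambda V},\qquad S_{K_0}(t):=\nu_0^\top K_0^t\mathbf 1. \tag{1}$$

The decay rate is expressed through the modified Bessel functions $I_k$ by

$$h(\lambda):=1-e^{-2\lambda}\big[I_0(2\lambda)+I_1(2\lambda)\big],\qquad I_k(2\lambda)=\sum_{j\ge0}\frac{\lambda^{2j+k}}{j!\,(j+k)!}. \tag{2}$$

We write $\rho$ for the spectral radius and set $\log0=-\infty$.

**Theorem 2.1** (Survival rate at finite size)**.** *Let $V\ge1$ and $n>0$, and let $\nu_0$ be a strictly positive probability vector. The limit $\gamma:=\lim_{t\to\infty}\frac1t\log S_{K_0}(t)$ exists in $[-\infty,\infty)$, and for every $\varepsilon\in(0,1]$,*

$$\mathbb P\big(|\gamma-\log h(\lambda)|>\varepsilon\big)\le\frac{24}{\varepsilon}\left(\frac{V^{3/2}}{n}+\frac4{\sqrt V}\right). \tag{3}$$

*In particular, $\gamma-\log h(\lambda)\to0$ in probability as $V\to\infty$ whenever $n\gg V^{3/2}$.*

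The proof is in section A. Theorem 4.1 of Anonymous (2026) is the special case in which $\nu_0$ is uniform and $n\gg V^{3/2}\sqrt{\log V}$.

**Method: an almost linear polynomial** The matrix $B=K_0/h(\lambda)$ has mean $\mathbf 1\mathbf 1^\top/V$, and $\det(\mathrm{Id}-z\,\mathbb EB)=1-z$. We show that $\det(\mathrm{Id}-zB)$ is close to $1-z$, coefficient by coefficient. Its zero of smallest modulus is then close to $1$, and that modulus is $1/\rho(B)$.

**Discussion** The two proofs use the following ingredients.

| Step | Anonymous (2026), secs. D.2–D.6 | Section A |
|---|---|---|
| Reduction to $\rho(K_0)$ | Perron–Frobenius and Gelfand's formula | Gelfand's formula |
| Input on $\min\{X,Y\}$ | exact mean and variance, their asymptotics, bounds on all higher moments | the mean, and $\min\{X,Y\}^2\le XY$ |
| Probability estimate | Bernstein's inequality and a union bound | a second moment and Markov's inequality |
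| Locating $\rho(K_0)$ | Collatz–Wielandt inequalities | a change of sign |
| Range of the proof | $V^{3/2}\sqrt{\log V}\ll n=O(V^2)$ | $n\gg V^{3/2}$ |

Sharper estimates on the row sums would not remove the logarithm. If $n\le cV^{3/2}\sqrt{\log V}$ with $c<1$, each row of $K_0$ vanishes with probability at least $(1-\lambda^2)^V\ge V^{-c^2+o(1)}$. The rows are independent, so the smallest row sum is zero with probability tending to one.

The remaining scale $V^{3/2}$ cannot be lowered, since Anonymous (2026, sec. D.7) show that $\rho(K_0)=0$ with probability tending to one when $V\ll n\ll V^{3/2}$.

## 3 Concluding perspectives

The survival rate of the homogeneous surrogate is fixed by independence, the mean of the entries and a crude bound on their variance. The price of using so little is a failure probability in eq. (3) that decays slowly. When the rates are bounded and the rows concentrate, exponential moments give better tails, as in section B.

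Like the original theorem, our result concerns the Poisson surrogate. Counts taken from a single trajectory are dependent, and it would be interesting to know whether their characteristic polynomial obeys a similar estimate. We have not addressed the heuristic prediction for subspace recovery, Claim 4.1 of Anonymous (2026).

## AI USE STATEMENT

This note and its proofs were produced by an AI system. No step relies on numerical computation.

## A Proof of Theorem 2.1

### A.1 Spectral concentration from two moments

**Proposition A.1** (Spectral radius)**.** *Let $B$ be a real $V\times V$ matrix with independent entries of mean $1/V$ and variance $\sigma^2/V$, where $\sigma\ge0$. For every $\varepsilon\in(0,1]$,*

$$\mathbb P\big(|\log\rho(B)|>\varepsilon\big)\le24\sigma/\varepsilon .$$

*Proof.* We may assume $\sigma\le1/4$, as the bound is trivial otherwise. Expand

$$q(z):=\det(\mathrm{Id}-zB)=1+\sum_{k=1}^V(-z)^kc_k,\qquad c_k=\sum_{|J|=k}\ \sum_{\pi}\operatorname{sgn}(\pi)\prod_{i\in J}B_{i\pi(i)}, \tag{A.1}$$

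where $J\subseteq\{1,\dots,V\}$ and $\pi$ runs over the permutations of $J$.

**Step 1: the coefficients.** Since $c_1=\operatorname{tr}B$, we have $\mathbb E(c_1-1)^2=\sigma^2$.

Let $k\ge2$. An entry of $B$ occurs at most twice in each monomial of $c_k^2$. By independence, $\mathbb Ec_k^2$ depends only on the means and variances of the entries. To compute it, we may therefore take

$$B=\mathbf 1\mathbf 1^\top/V+\sigma G/\sqrt V,$$

where $G$ has i.i.d. standard Gaussian entries. Conjugation by a fixed orthogonal matrix changes neither $c_k$ nor the law of $G$. Diagonalising the rank-one projection $\mathbf 1\mathbf 1^\top/V$, we may thus take

$$B=\mathrm{Diag}(1,0,\dots,0)+\sigma G/\sqrt V .$$

For this matrix, distinct products in $c_k$ are orthogonal in $L^2$. Indeed, they use different sets of $k$ entries, so at least two entries occur in exactly one of the two products. One of those entries is not $B_{11}$, and so has mean zero.

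Each product has mean square $(\sigma^2/V)^k$, plus an extra $(\sigma^2/V)^{k-1}$ if it contains $B_{11}$. There are $\binom Vk k!\le V^k$ products, of which $\binom{V-1}{k-1}(k-1)!\le V^{k-1}$ contain $B_{11}$. Hence

$$\mathbb Ec_k^2\le\sigma^{2k}+\sigma^{2k-2},\qquad\text{and so}\qquad\mathbb E|c_k|\le\sigma^k+\sigma^{k-1}. \tag{A.2}$$

The first bound transfers to the original matrix $B$, and therefore so does the second.

**Step 2: the smallest zero.** We return to the original $B$. For all complex $z$ with $|z|\le2$,

$$|q(z)-(1-z)|\le\Delta:=2|c_1-1|+\sum_{k=2}^V2^k|c_k| .$$

By step 1,

$$\mathbb E\Delta\le2\sigma+\sum_{k\ge2}2^k(\sigma^k+\sigma^{k-1})=\frac{6\sigma}{1-2\sigma}\le12\sigma .$$

Set $\delta:=\varepsilon/2$. By Markov's inequality, $\Delta<\delta$ outside an event of probability at most $24\sigma/\varepsilon$.

Suppose that $\Delta<\delta$. Then $q$ has no zero in the disc $|z|\le1-\delta$, where $|1-z|\ge\delta$. It does have a zero in $(0,1+\delta)$, because $q(0)=1$ and $q(1+\delta)\le-\delta+\Delta<0$. The zeros of $q$ are the reciprocals of the non-zero eigenvalues of $B$, so $\rho(B)>0$ and

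$$1-\delta<1/\rho(B)<1+\delta .$$

Since $\delta\le1/2$, this gives $|\log\rho(B)|\le2\delta=\varepsilon$. □

### A.2 The minimum of two Poisson counts

The formula for the mean below is known, and Anonymous (2026) obtain it from the distribution of Skellam (1946). We derive it from the identity $\mathbb E[Xf(X)]=\lambda\,\mathbb Ef(X+1)$ for $X\sim\mathrm{Pois}(\lambda)$, familiar from Chen (1975). The identity follows at once from $j\,\mathbb P(X=j)=\lambda\,\mathbb P(X=j-1)$.

**Lemma A.2** (Two moments)**.** *Let $X,Y$ be independent $\mathrm{Pois}(\lambda)$ variables with $\lambda>0$, and let $M=\min\{X,Y\}$. Then*

$$\mathbb EM^2\le\lambda^2,\qquad\mathbb EM=\lambda h(\lambda),\qquad h(\lambda)\ge\frac{\lambda}{1+4\lambda}.$$

*Proof.* The first claim follows from $M^2\le XY$. For the second, apply the identity to each term of $M=X\mathbb 1\{X\le Y\}+Y\mathbb 1\{Y<X\}$:

$$\mathbb EM/\lambda=\mathbb P(X<Y)+\mathbb P(X>Y+1)=1-\mathbb P(X=Y)-\mathbb P(X=Y+1).$$

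This equals $h(\lambda)$, since the series in eq. (2) gives $\mathbb P(X=Y+k)=e^{-2\lambda}I_k(2\lambda)$. Finally, using $X+Y\sim\mathrm{Pois}(2\lambda)$ and $e^{4\lambda}\ge1+4\lambda$,

$$h(\lambda)\ge\mathbb P(X<Y)=\tfrac12\mathbb P(X\ne Y)\ge\tfrac12\mathbb P(X+Y\text{ is odd})=\frac{1-e^{-4\lambda}}4\ge\frac\lambda{1+4\lambda}.\qquad\square$$

### A.3 Completion of the proof

Gelfand's formula states that $\|K^t\|^{1/t}\to\rho(K)$ for every square matrix $K$ and every matrix norm (Horn & Johnson, 2012, Corollary 5.6.14). We use the norm $\|K\|=\sum_{i,j}|K_{ij}|$. As $K_0$ is non-negative,

$$\big(\min_i\nu_{0i}\big)\,\|K_0^t\|\le S_{K_0}(t)\le\|K_0^t\| .$$

Thus $\gamma$ exists and equals $\log\rho(K_0)$.

Set $B=K_0/h(\lambda)$, so that $\gamma-\log h(\lambda)=\log\rho(B)$. By lemma A.2, the entries of $B$ are i.i.d. with mean $1/V$ and variance $\sigma^2/V$, where

$$\sigma\le\frac1{h(\lambda)\sqrt V}\le\frac{1/\lambda+4}{\sqrt V}=\frac{V^{3/2}}n+\frac4{\sqrt V}.$$

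Proposition A.1 now gives eq. (3). □

## B Spectral concentration for a general teacher

Anonymous (2026) deduce their main theorem from a bound for unequal, bounded Poisson rates, their Theorem D.1. We reprove it here so that no generality is lost. We keep their strategy of comparing weighted row sums and taking a union bound. The inequality $M^2\le XY$ lets a direct Chernoff bound replace the verification of Bernstein's condition.

### B.1 Setting and statement

Let $V\ge2$, and let $X_{ij},Y_{ij}\sim\mathrm{Pois}(\lambda_{ij})$ be independent, with $0\le\lambda_{ij}\le\lambda_0$ and $m_i:=\sum_j\lambda_{ij}>0$. Put

$$M_{ij}:=\min\{X_{ij},Y_{ij}\},\qquad v_{ij}:=\operatorname{Var}M_{ij},\qquad K_{ij}:=M_{ij}/m_i,\qquad A:=\mathbb EK .$$

Assume that $Ar=\rho(A)r$ for a strictly positive vector $r$, and define

$$\eta:=\max_i\frac{|((K-A)r)_i|}{r_i},\qquad b_i:=\sqrt{\log V\sum_jv_{ij}r_j^2}+\big(\max_jr_j\big)\log V,\qquad b:=\max_i\frac{b_i}{m_ir_i}.$$

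**Theorem B.1** (Anonymous, 2026, Theorem D.1, with an explicit constant)**.** *With $C:=e^{1+5\lambda_0}$,*

$$|\rho(K)-\rho(A)|\le\eta,\qquad\mathbb P\big(\eta>(C+2)b\big)\le2/V. \tag{B.1}$$

*Consequently, if $\lambda_0$ is fixed and $b=o(\rho(A))$ as $V\to\infty$, then $\mathbb P(\rho(K)>0)\to1$, and both $\rho(K)/\rho(A)\to1$ and $\log\rho(K)-\log\rho(A)\to0$ hold in probability.*

### B.2 Proof of Theorem B.1

**Step 1: comparison.** Entrywise, $(\rho(A)-\eta)_+\,r\le Kr\le(\rho(A)+\eta)\,r$. Since $K$ is non-negative, iteration gives

$$(\rho(A)-\eta)_+^t\,r\le K^tr\le(\rho(A)+\eta)^t\,r .$$

The sum $\mathbf 1^\top K^tr$ lies between $(\min_jr_j)\|K^t\|$ and $(\max_jr_j)\|K^t\|$. Taking $t$-th roots and applying Gelfand's formula proves the first part of eq. (B.1).

**Step 2: one entry.** We drop the indices $i,j$ and let $M'$ be an independent copy of $M$. Then

$$\mathbb E[M^2e^M]\le\mathbb E[Y]\,\mathbb E[Xe^X]=\lambda^2e^{1+(e-1)\lambda},$$

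$$v=\tfrac12\mathbb E(M-M')^2\ge\mathbb P(M=0)\,\mathbb P(M\ge1)\ge\mathbb P(X=0)\,\mathbb P(X=Y=1)=\lambda^2e^{-3\lambda}.$$

Hence $\mathbb E[M^2e^M]\le Cv$. For $|\theta|\le1$, the inequality $e^x\le1+x+x^2e^{|x|}$ yields

$$\mathbb Ee^{\theta M}\le1+\theta\,\mathbb EM+C\theta^2v\le\exp\big(\theta\,\mathbb EM+C\theta^2v\big). \tag{B.2}$$

**Step 3: all rows.** Let

$$W_i:=\sum_j(M_{ij}-\mathbb EM_{ij})\,r_j=m_i((K-A)r)_i,\qquad\theta_i:=\frac{\log V}{b_i}.$$

The definition of $b_i$ ensures that $\theta_ir_j\le1$ for all $j$ and that $\theta_i^2\sum_jv_{ij}r_j^2\le\log V$. By eq. (B.2) and independence, $\mathbb Ee^{\pm\theta_iW_i}\le V^C$. Markov's inequality gives

$$\mathbb P\big(|W_i|>(C+2)b_i\big)\le2V^{C}V^{-(C+2)}=2V^{-2}.$$

Summing over the $V$ rows proves the second part of eq. (B.1). With probability at least $1-2/V$ we then have $|\rho(K)/\rho(A)-1|\le(C+2)b/\rho(A)$, which implies the three limits. □
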